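\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\TT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{A commutation principle for sequential variational problems on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small
\textbf{Abstract}.
We consider the online minimization of functions $\Theta_t+F$ over a convex spectral set in a Euclidean Jordan algebra of rank $n$. Here $F$ is a convex spectral function, and the nonsmooth convex terms $\Theta_t$ have subgradients in a solid spectral set, such as a Schatten ball or its positive semidefinite part. We prove that the minimax regret after $T$ rounds is at most the sum of the minimax regrets of the corresponding problem on $\R^n$ at the horizons $T,T/2,T/4,\ldots$, with the set of subgradients enlarged by an absolute constant. Thus every polynomial rate passes from $\R^n$ to the algebra with a constant independent of the rank, and no rate loses more than a factor $\log T$. An example with $F=0$ and positive semidefinite data loses a factor $(\log T)^{1-o(1)}$, so the ``free matrix lunch'' of online learning fails in general. The proof rests on a commutation principle which replaces an arbitrary increment by a random one that operator commutes with the current state. As a further application, we show that smoothability passes from symmetric to spectral functions.

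\medskip
{\it Mathematics Subject Classification}: 17C20, 15A42, 49J52, 68W27, 90C25

{\it Keywords}: Euclidean Jordan algebra, commutation principle, spectral function, minimax regret, smoothing.
}\end{quote}

\section{Introduction}

Ram\'irez, Seeger and Sossa \cite{RSS} discovered that optimality over a spectral set forces operator commutativity. Jeong and Sossa \cite{JS} extended their principle to nonsmooth objectives. For convex objectives the extension takes the following form (the terminology is recalled in Section~\ref{sec:back}).

\begin{theorem}[\cite{JS}]
Let $\VV$ be a Euclidean Jordan algebra, $\Theta:\VV\to\R$ a convex function, $F$ a spectral function and $\EE$ a spectral set. A local minimizer $a$ of $\Theta+F$ on $\EE$ operator commutes with some element of $\partial\Theta(a)$, and a local maximizer does so with every element.
\end{theorem}

Further principles of this kind are given in \cite{GJ,GS,MRS}. They all concern a single problem, and they allow one to examine it in a single Jordan frame. In online optimization, however, the nonsmooth terms arrive one after another and their subgradients have no frame in common. We ask how much of the reduction to $\R^n$ survives.

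Let $\VV$ have rank $n$ and eigenvalue map $\lambda$. Let $Q,L\subset\R^n$ be nonempty compact convex symmetric sets, and let $\psi:Q\to\R$ be continuous, convex and symmetric. Put $\EE=\lambda^{-1}(Q)$ and $F=\psi\circ\lambda$. In each round $t=1,\ldots,T$ a player chooses $w_t\in\EE$. An adversary then reveals a convex function $\Theta_t$ that has a subgradient in $-\lambda^{-1}(L)$ at every point of $\EE$. The \emph{regret} is
\[
\sum_{t=1}^T\big(\Theta_t(w_t)+F(w_t)\big)-\min_{w\in\EE}\sum_{t=1}^T\big(\Theta_t(w)+F(w)\big).
\]
We write $R^{\VV}_T(L)$ for its minimax value, and $R_T(L)$ for the value on the algebra $\R^n$ with the same $Q$, $\psi$ and $L$. By linearization, these values do not change if we require $\Theta_t=-\ip{x_t}{\cdot}$ with $\lambda(x_t)\in L$.

We call $L$ \emph{solid} if it is also closed under multiplying any coordinate by a number in $[0,1]$. The following examples are of this type.

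\begin{example}\label{ex:psd}
Let $F=0$ and $L=\{y\ge0:\norm y\le1\}$ or its negative, where the norm is invariant under permutations and sign changes. The data $x_t$ are then semidefinite. Online variance minimization and online principal component analysis are special cases \cite{NKW,WK}. Replacing $L$ by a centrally symmetric set can change the order of the regret.
\end{example}

\begin{example}
Let $L$ be the whole unit ball of such a norm, and let $F$ be a strongly or uniformly convex regularizer. The regret can then grow like $\log T$, or like a power of $T$ below $\sqrt T$.
\end{example}

For several instances of Example~\ref{ex:psd} the matrix problem is known to obey the same regret bounds as the vector problem. Warmuth \cite{W} asked when this ``free matrix lunch'' occurs. The positive answers known to us depend on a particular regularizer, such as the von Neumann entropy \cite{NKW,WK} or a Schatten norm \cite{KST}, or on a particular loss \cite{KKW}. A related question is whether smoothness with respect to a norm passes from a symmetric function to its spectral function. This is true for the Euclidean norm \cite{Baes}, and the general case is raised in \cite{ALT}.

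Our contributions are the following.
\begin{itemize}
\item[-] Theorem~\ref{th:principle} is a commutation principle for one step of a sequential problem. It compares a random increment in $\VV$ with one that operator commutes with the current state and has the same mean in the frame of that state.

\item[-] Theorem~\ref{th:regret} states that, for an absolute constant $C$, all $\VV$, $Q$, $\psi$ and all solid $L$,
\begin{equation}\label{eq:main}
R_T(L)\ \le\ R_T^{\VV}(L)\ \le\ \sum_{j=0}^{\lceil\log_2T\rceil}R_{\lceil T/2^j\rceil}(CL).
\end{equation}
Up to a constant, the lunch is therefore free at every polynomial rate.

\item[-] Theorem~\ref{th:example} shows that it is not free at logarithmic rates. With $F=0$ and $L=[0,1]^n$, the ratio $R_T^{\VV}/R_T$ can reach $c\log T/(\log\log T)^3$, whereas by \eqref{eq:main} it is always $O(\log T)$.

\item[-] Corollary~\ref{cor:smooth} transfers smooth uniform approximations, in the sense of \cite{BT,Nes}, from symmetric to spectral functions with absolute constants.
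\end{itemize}
Our constants are large, and we do not know whether \eqref{eq:main} holds without solidity.

Section~\ref{sec:back} collects the background. The commutation principle is proved in Section~\ref{sec:principle} and applied in Section~\ref{sec:appl}. The matrix estimates are deferred to the Appendix.

\section{Notation and background}\label{sec:back}

For $u,v\in\R^n$, we write $u^\downarrow$ for the nonincreasing rearrangement and $u*v$ for the coordinatewise product. \emph{Symmetric} means invariant under permutations. On $\R\times\R^n$ this refers to the last $n$ coordinates. A random element is \emph{simple} if it takes finitely many values. We use the following standard consequence of weak majorization \cite[Chapters~4 and~5]{MOA}. If $L$ is solid, $b\in L$ and $b,y\ge0$, then
\begin{equation}\label{eq:solid}
\sum_i(y_i-t)_+\le\sum_i(b_i-t)_+\ \text{ for all }t>0\quad\Longrightarrow\quad y\in L.
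\end{equation}

\subsection{Euclidean Jordan algebras}

We refer to \cite{FK} for the general theory, and we equip $\VV$ with the trace inner product. Each $a\in\VV$ can be written as $a=\sum_i\lambda_i(a)e_i$ with $\lambda_1(a)\ge\cdots\ge\lambda_n(a)$ and a Jordan frame $e_1,\ldots,e_n$, which we call a \emph{frame of $a$}. Two elements \emph{operator commute} if they lie in the span of one Jordan frame. \emph{Spectral} sets and functions are those of the form $\lambda^{-1}(Q)$ and $f\circ\lambda$ with $Q$ and $f$ symmetric. They are convex when $Q$ and $f$ are, and $\ip ax\le\ip{\lambda(a)}{\lambda(x)}$ for all $a,x\in\VV$ \cite{Baes}.

The next lemma reduces a single step to real symmetric matrices. It is derived in the Appendix from the theorem of Helton and Vinnikov.

\begin{lemma}\label{lem:HV}
Let $a,x\in\VV$, $u=\lambda(a)$, and let $e_1,\ldots,e_n$ be a frame of $a$. There is a real symmetric $n\times n$ matrix $X$ with
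\[
\lambda(X)=\lambda(x),\qquad \lambda(\Diag u+X)=\lambda(a+x),\qquad X_{ii}=\ip x{e_i}.
\]
\end{lemma}

\subsection{Minimax regret}

For $(s,u)\in\R\times\R^n$ and $x\in\VV$, define the sublinear functions
\[
h(s,u)=\max_{w\in Q}\big(\ip wu-s\psi(w)\big),\qquad
H(s,x)=\max_{w\in\EE}\big(\ip wx-sF(w)\big)=h(s,\lambda(x)).
\]
Applying the minimax theorem in each round gives the formula of Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR}:
\begin{equation}\label{eq:value}
R_T^{\VV}(L)=\sup\ \E\Big[H\Big(T,\sum_{t=1}^Tx_t\Big)-\sum_{t=1}^TH(1,\E_{t-1}x_t)\Big].
\end{equation}
The supremum is over simple random sequences in $\lambda^{-1}(L)$, and $\E_{t-1}$ is the expectation given the past. Restricting the sequence to the span of one Jordan frame proves the first inequality in \eqref{eq:main}. A standard Bellman construction turns a regret bound into a potential.

\begin{lemma}\label{lem:bellman}
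The numbers $R_k=R_k(L)$ are nonnegative and nondecreasing in $k$. For each $k\ge1$ there is a convex symmetric function $V$ on $\R\times\R^n$ such that $h\le V\le h+R_k$ and
\[
\E V(v+(1,y))-V(v)\le h(1,\E y)+R_k/k
\]
for all $v$ and all simple random $y\in L$. For $k=1$ one can take $V=h$.
\end{lemma}

\begin{proof}
Let $V_i(v)$ be the supremum of $\E[h(v+\sum_{t\le\nu}(1,y_t))-\sum_{t\le\nu}h(1,\E_{t-1}y_t)]$ over simple sequences in $L$ and stopping times $0\le\nu\le i$. This function is convex and symmetric, and $h\le V_i\le h+V_i(0)$.

When $v=0$, the bracket does not change if we prolong the sequence after time $\nu$ by repeating its average (or a fixed point of $L$, if $\nu=0$). Hence $V_i(0)=R_i$, which gives the first assertion. Clearly $\E V_i(v+(1,y))-h(1,\E y)\le V_{i+1}(v)$. So $V=(V_0+\cdots+V_{k-1})/k$ has the required properties.
\end{proof}

\subsection{The convex order}

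We write $A\le_{\rm cx}A'$ if $\E\phi(A)\le\E\phi(A')$ for all convex $\phi$. The following elementary comparisons are proved in the Appendix.

\begin{lemma}\label{lem:cx}
Let $\xi$ be uniform on $[-1,1]$, let $\epsilon$ be an independent uniform sign, and let $w\ge0$ and $b>0$.
\begin{itemize}
\item[$(a)$] If $w'=w+\frac12\min\{b,b^2/w\}$, then $w'\xi\le_{\rm cx}w\xi+b\epsilon$.
\item[$(b)$] Let $b\le w$, and let $Z$ satisfy $\E Z=0$, $\E Z^2\le b^2/4$ and $-w\le Z\le b/2$. If $A$ is uniform on $[-w,w+Z]$ given $Z$, then $A\le_{\rm cx}w\xi+b\epsilon$.
\end{itemize}
\end{lemma}

\section{A commutation principle for sequential problems}\label{sec:principle}

An increment that does not commute with the state pushes the eigenvalues apart. We first isolate this effect, and then we construct a potential that absorbs it. Throughout, $K=60$ and $B=40K^2$.

\begin{definition}
Let $u,y\in\R^n$. A vector $q\in\R^n$ is a \emph{repulsion for $(u,y)$} if it vanishes outside a family of disjoint pairs $(i,k)$, on each of which
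\[
y_i=y_k,\qquad \delta:=u_i-u_k>0,\qquad q_i=-q_k>0,\qquad Bq_i\delta\le\min\{\delta^2,y_i^2\}.
\]
\end{definition}

\begin{proposition}\label{pr:step}
There is an absolute constant $C_0$ with the following property. Let $L$ be solid, let $u\in\R^n$, let $X$ be a real symmetric matrix with $\lambda(X)\in L$, and let $\phi:\R^n\to\R$ be convex and symmetric. Then there is a simple random pair $(y,q)$ such that $y\in C_0L$, $\E y_i=X_{ii}$, $q$ is a repulsion for $(u,y)$, and
\[
\phi\big(\lambda(\Diag u+X)\big)\le\E\,\phi(u+y+q).
\]
\end{proposition}

The proof is in the Appendix. To construct the potential, fix $J\ge1$ and put
\[
p_j=2^{-j-1}\quad(0\le j<J),\qquad p_J=2^{-J}.
\]
Let $f,f_0,\ldots,f_J$ be convex symmetric functions on $\R\times\R^n$, and let $\eta_j$ be constants, such that
\begin{equation}\label{eq:family}
f\text{ is Lipschitz}\qquad\text{and}\qquad f\le f_j\le f+\eta_j\quad(0\le j\le J).
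\end{equation}
Let $\xi$ be uniform on $[-1,1]^{1+n}$ and set $\varphi_j(m,w)=\E f_j(m+w*\xi)$. Given $v,r^1,\ldots,r^J\in\R\times\R^n$, put $r^0=0$ and
\[
m^j=v+2r^j-r^{j+1},\quad w^j=Kr^{j+1}\quad(j<J),\qquad m^J=v+r^J,\quad w^J=0.
\]
We define
\begin{equation}\label{eq:Phi}
\Phi(v)=\inf_{r^1,\ldots,r^J}\ \sum_{j=0}^Jp_j\,\varphi_j(m^j,w^j).
\end{equation}
This function is convex and symmetric. Since $\sum_jp_jm^j=v$, Jensen's inequality and the choice $r=0$ give
\begin{equation}\label{eq:sandwich}
f\le\Phi\le f+\sum_jp_j\eta_j.
\end{equation}
In particular, $\Phi$ has the same Lipschitz constant as $f$.

Let $\epsilon$ be uniform on $\{-1,1\}^n$, and let $\chi_j\in\{0,1\}$ have mean $2^{-j}$. We take $\xi$, $\epsilon$ and $\chi_j$ to be independent.

\begin{proposition}\label{pr:glue}
Let $v=(s,u)$, and let $q$ be a repulsion for $(u,y)$ with $q_i\ge4^{-J}(u_i-u_k)$ on each of its pairs. Then, for all $r^1,\ldots,r^J$,
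\begin{equation}\label{eq:glue}
\Phi(s+1,u+y+q)\le\sum_jp_j\,\E f_j\big(m^j+w^j*\xi+2^j\chi_j(1,y+\epsilon*y)\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: affine minorants.} Let $\ell$ be an affine minorant of $\Phi$ that is exact at $(s+1,u+y+q)$, and let $g$ be its gradient. The $\varphi_j$ are finite convex functions. By \cite[Theorem~16.3]{Rock}, they therefore have affine minorants
\[
\ell_j(m,w)=\ip{g^j}m+\ip{c^j}w+\text{const}
\]
such that $\sum_jp_j\ell_j(m^j,w^j)=\ell(v)$ identically in $v$ and $r$. Comparing coefficients, we get
\begin{equation}\label{eq:chain}
g=\sum_jp_jg^j,\qquad g^{j+1}=g^j-Kc^j\quad(j<J).
\end{equation}
Further minorants of $\varphi_j$ arise by changing signs of entries of $c^j$, and by \emph{swapping} a pair $(i,k)$, that is, exchanging these two entries in both $g^j$ and $c^j$.

Consider the $j$th expectation in \eqref{eq:glue}. Given $\chi_j$, the coordinates are independent, so each may be replaced by a variable that is smaller in the convex order. In particular, any term $\epsilon_iy_i$ may be shrunk or dropped. Dropping them all and using $\ell_j$, we bound the right side of \eqref{eq:glue} from below by $\ell(s+1,u+y)$.

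We improve this bound pair by pair. Our minorants are sums over coordinates, so the gains from modifications on different pairs add up, provided that they are made independently given $\chi_j$. Fix a pair $(i,k)$ and write $dz=z_i-z_k$ for any vector $z$. It suffices to obtain gains $E_j\ge0$ on this pair with
\begin{equation}\label{eq:goal}
\sum_jp_jE_j\ge q_i\,|dg|.
\end{equation}

\emph{Step 2: the available gains.} Put $\delta=du$ and $\beta=(40q_i\delta)^{1/2}$. Then $\beta\le\delta\le2^J\beta$ and $K\beta\le|y_i|$. Choose $0\le j_*\le J$ with $\delta\le\Delta:=2^{j_*}\beta<2\delta$, and set
\[
t=K\Delta,\qquad b_j=2^{j-j_*}t,\qquad\theta_j=2^j4^{-j_*},\qquad\gamma_j=dg^j.
\]
When $\chi_j=1$, both coordinates of the pair carry a random sign of amplitude at least $b_j$. As $y_i=y_k$, swapping lowers $\ell_j(m^j+2^j\chi_j(1,y),w^j)$ by
\[
S_j=\gamma_j\,dm^j+dc^j\,dw^j,
\]
whatever the value of $\chi_j$. Let $E_j=\theta_jt\,\Omega_j$ be the largest of zero and the gains listed below. In (ii) and (iii) the roles of $i$ and $k$ may be exchanged.

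\begin{itemize}
\item[(i)] Let $j<j_*$. Swapping with probability $\theta_j$ gains $-\theta_jS_j$. Hence $0\le S_j+t\Omega_j$.

\item[(ii)] Let $j<j_*$ and $|w^j_i|\le t$. When $\chi_j=1$, Lemma~\ref{lem:cx}$(a)$ lets us increase $|w^j_i|$ by $b_j^2/(2t)$. With the favorable sign of $c^j_i$, this gains at least $\theta_jt|c^j_i|/2$. Hence $|c^j_i|\le2\Omega_j$.

\item[(iii)] Let $j<j_*$ and $|w^j_i|>t$. Let $Z$ be the centered two-valued variable that equals $-t$ with probability $b_j^2/(8t^2)$. When $\chi_j=1$, Lemma~\ref{lem:cx}$(b)$ or its mirror image lets us replace $(m^j_i,|w^j_i|)$ by $(m^j_i\pm Z/2,|w^j_i|+Z/2)$. We take the sign of $\gamma_j$. We swap exactly when $\chi_j=1$ and $Z=-t$, which has probability $\theta_j/8$, and we always use the favorable signs in $c^j$. The gain is at least $\frac{\theta_j}8\big[\frac t2(|\gamma_j|+|c^j_i|-|c^j_k|)-S_j\big]$. Hence
\[
\tfrac t2\big(|\gamma_j|+|c^j_i|-|c^j_k|\big)\le S_j+8t\Omega_j.
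\]

\item[(iv)] Let $j\ge j_*$. We keep the term $\chi_jb_j\epsilon_i$, and swap when $\chi_j=1$ and $\epsilon_i$ has the sign of $-\gamma_j$. We also swap on a part of $\{\chi_j=0\}$, so that the total probability of a swap is $2^{-j_*-1}$. The gain is $2^{-j_*-1}(t|\gamma_j|-S_j)$. Hence $t|\gamma_j|\le S_j+2t\,2^{j-j_*}\Omega_j$.
\end{itemize}

Call $j$ \emph{narrow} if $j<j_*$ and $|w^j_i|,|w^j_k|\le t$, and \emph{wide} otherwise. Then, for every $j$,
\begin{equation}\label{eq:wide}
\tfrac t2|\gamma_j|\,\mathbf 1_{\{j\text{ wide}\}}\le S_j+9t\max\{1,2^{j-j_*}\}\,\Omega_j.
\end{equation}
For narrow $j$ this follows from (i), and for $j\ge j_*$ from (iv). Let $j<j_*$ be wide. If both widths exceed $t$, apply (iii) to the coordinate with the larger $|c^j|$. Otherwise apply (iii) to one coordinate and (ii) to the other.

For narrow $j$, item (ii), \eqref{eq:chain} and $w^j=Kr^{j+1}$ give
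\begin{equation}\label{eq:narrow}
|\gamma_j-\gamma_{j+1}|\le4K\Omega_j,\qquad|dr^{j+1}|\le2\Delta.
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:chain}, $S_j=\gamma_j(\delta+2dr^j)-\gamma_{j+1}dr^{j+1}$ for $j<J$, while $S_J=\gamma_J(\delta+dr^J)$. These expressions telescope:
\begin{equation}\label{eq:telescope}
2^l\sum_{j\ge l}p_jS_j=\delta\,2^l\sum_{j\ge l}p_j\gamma_j+\gamma_l\,dr^l.
\end{equation}
Let $M=\{0\}\cup\{j+1:j\text{ narrow}\}\subset[0,j_*]$, and put
\[
\Omega=\sum_j\Omega_j,\qquad\Gamma=\max_{l\in M}\ 2^l\sum_{j\ge l}p_j|\gamma_j|.
\]
Let $l\in M$. Then $|\gamma_l|\le2\Gamma$ and $|dr^l|\le2\Delta$, so \eqref{eq:telescope} is at most $5\Delta\Gamma$. Moreover $2^lp_j\max\{1,2^{j-j_*}\}\le1$ for $j\ge l$. Summing \eqref{eq:wide}, we obtain
\[
2^l\sum_{j\ge l,\ j\text{ wide}}p_j|\gamma_j|\le\Lambda:=\frac{10}K\,\Gamma+18\,\Omega.
\]
If $j$ is narrow, the first wide index $l>j$ belongs to $M$. By \eqref{eq:narrow}, $|\gamma_j|\le|\gamma_l|+4K\Omega\le2\Lambda+4K\Omega$. The weights $2^lp_j$, $j\ge l$, have sum one, so $\Gamma\le3\Lambda+4K\Omega$. Since $K=60$, this yields $|dg|\le\Gamma\le10K\Omega$. Finally,
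\[
\sum_jp_jE_j\ge\tfrac12\,t\,4^{-j_*}\Omega=\frac{K\beta^2}{2\Delta}\,\Omega\ge\frac{\beta^2}{40\delta}\,|dg|=q_i\,|dg|,
\]
which is \eqref{eq:goal}.
\end{proof}

The two propositions combine into the commutation principle. Put $C=2C_0$.

\begin{theorem}\label{th:principle}
Assume \eqref{eq:family} and let $\Phi$ be given by \eqref{eq:Phi}. Let $L$ be solid, $s\in\R$ and $a\in\VV$, and let $e_1,\ldots,e_n$ be a frame of $a$. For every simple random $x\in\lambda^{-1}(L)$ there is a simple random element $\sum_iy_ie_i$, which thus operator commutes with $a$, such that $y\in CL$, $\E y_i=\ip{\E x}{e_i}$, and
\[
\E\,\Phi(s+1,\lambda(a+x))-\Phi(s,\lambda(a))\le\sum_jp_j\sup_v\frac{\E f_j(v+2^j(1,y))-f_j(v)}{2^j}+\kappa\,2^{-J}.
\]
Here $\kappa$ depends only on $f$ and $L$.
\end{theorem}

\begin{proof}
Let $u=\lambda(a)$. For each value of $x$, apply Lemma~\ref{lem:HV} and then Proposition~\ref{pr:step} with $\phi=\Phi(s+1,\cdot)$. This gives a random pair $(y',q)$.

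A pair of $q$ with $q_i<4^{-J}\delta$ satisfies $q_i^2\le4^{-J}q_i\delta\le4^{-J}(y_i')^2$. So removing all such pairs changes $\Phi(s+1,u+y'+q)$ by at most $\kappa2^{-J}$. Now put $y=y'+\epsilon*y'$, which lies in $CL$ by solidity. Apply Proposition~\ref{pr:glue} and take expectations. The $j$th expectation in \eqref{eq:glue} exceeds $\varphi_j(m^j,w^j)$ by at most the $j$th supremum in the statement. It remains to take the infimum over $r$.
\end{proof}

\section{Online optimization and smoothing over spectral sets}\label{sec:appl}

We begin with the main result of the paper.

\begin{theorem}\label{th:regret}
For every Euclidean Jordan algebra $\VV$, all $Q$ and $\psi$ as in the Introduction, every solid $L$ and every $T\ge1$,
\[
R_T(L)\le R_T^{\VV}(L)\le\sum_{j=0}^{\lceil\log_2T\rceil}R_{\lceil T/2^j\rceil}(CL).
\]
\end{theorem}

\begin{proof}
Only the upper bound remains to be proved. Let $j_T=\lceil\log_2T\rceil$, $J>j_T$, $k_j=\lceil T/2^j\rceil$ and $\rho_j=R_{k_j}(CL)$. Let $V^j$ be the function of Lemma~\ref{lem:bellman} for the set $CL$ and the horizon $k_j$. Put $f=h$ and $f_j(v)=2^jV^j(2^{-j}v)$. Then \eqref{eq:family} holds with $\eta_j=2^j\rho_j$ for $j<j_T$ and $\eta_j=0$ for $j\ge j_T$.

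In Theorem~\ref{th:principle}, the $j$th supremum is at most $h(1,\E y)+\rho_j/k_j$. Also $h(1,\E y)\le H(1,\E x)$, as one sees by restricting the maximum that defines $H$ to the span of the frame. Hence
\[
\E\,\Phi(s+1,\lambda(a+x))-\Phi(s,\lambda(a))\le H(1,\E x)+\sum_jp_j\rho_j/k_j+\kappa2^{-J}.
\]
Apply this conditionally in each round of \eqref{eq:value}. By \eqref{eq:sandwich},
\[
R^{\VV}_T(L)\le\sum_jp_j\eta_j+T\sum_jp_j\rho_j/k_j+T\kappa2^{-J}.
\]
An index $j<j_T$ contributes at most $\rho_j/2$ to each of the two sums. The other indices have $k_j=1$, and together they contribute $T2^{-j_T}\rho_{j_T}\le\rho_{j_T}$. Let $J\to\infty$.
\end{proof}

Summing a geometric series gives part $(a)$ below. For $(b)$, note that $R_t(CL)=CR_t(L)$ when $F=0$.

\begin{corollary}\label{cor:rates}
Let $L$ be solid.
\begin{itemize}
\item[$(a)$] If $0<\alpha\le1$ and $R_t(CL)\le At^\alpha$ for all $t\le T$, then $R^{\VV}_T(L)\le4AT^\alpha/\alpha$.
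\item[$(b)$] If $F=0$, then $R^{\VV}_T(L)\le C(2+\log_2T)\,R_T(L)$.
\end{itemize}
\end{corollary}

The logarithm in $(b)$ cannot be replaced by a smaller power of $\log T$. This follows from the next theorem, applied with $n$ of order $\log T$.

\begin{theorem}\label{th:example}
There are absolute constants $c,A>0$ such that, for every even $n\ge4$, some $Q\subset\R^n$ has the following property. If $F=0$, $L=[0,1]^n$ and $\VV$ is the algebra of real symmetric $n\times n$ matrices, then for all $T\ge A^n$,
\[
R_T(L)\le A(\log n)^3\log T\qquad\text{and}\qquad R^{\VV}_T(L)\ge c\,n\log T.
\]
\end{theorem}

\begin{proof}
All implied constants are absolute. We omit the argument $s$ of $h$ and $H$.

\emph{The set $Q$.} Let $g$ be the Euclidean unit vector whose entries are proportional to $\pm2^{-1},\ldots,\pm2^{-n/2}$. Then $\norm g_1<3$, and $-g$ is a rearrangement of $g$. Let $\Pi$ be the orthogonal projection onto $g^\perp$, let $p=1+1/\log n$, and define
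\[
N(y)^2=\ip gy^2+10^{-3}\norm{\Pi y}_p^2,\qquad\nu^*(y)=\max_PN(Py),
\]
where $P$ runs over the permutation matrices. These norms are equivalent to $\norm\cdot_1$ with absolute constants. The function $\frac12\norm\cdot_p^2$ is $(p-1)$-strongly convex for $\norm\cdot_p$ (see \cite{KST}). Hence $N^2$ and $(\nu^*)^2$ are strongly convex for $\norm\cdot_1$, with a constant of order $1/\log n$. So the dual norm $\nu$ of $\nu^*$ is equivalent to $\norm\cdot_\infty$, and $\nabla\nu^2$ is $O(\log n)$-Lipschitz for that norm.

We claim that $\nu(g)=1$ and $\nabla\nu(g)=g$. Let $z=Pg\mp g$, with the sign that makes $\norm z_2$ smaller, and suppose $z\ne0$. If $b$ is the largest $|g_i|$ with $z_i\neq0$, then $\norm z_1\le8b$ and $\norm z_\infty\ge b/2$. Consequently,
\[
\norm{\Pi Pg}_p\le\norm{\Pi z}_1\le19\norm z_2\le19\sqrt2\,\norm{\Pi Pg}_2.
\]
Thus $N(Pg)\le1$ for all $P$, and $\nu^*(g)=1$. Since also $\nu^*\ge\ip g\cdot$, the claim follows.

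Let $\bar u$ be the mean of the entries of $u$, and let $Q$ be the set with support function
\[
h(u)=\big(\bar u^2+\nu(u-\bar u\mathbf 1)^2\big)^{1/2}.
\]
This symmetric norm is equivalent to $\norm\cdot_\infty$, and $\nabla h^2$ is $O(\log n)$-Lipschitz.

\emph{The upper bound.} For $\rho\ge0$ and $s>0$, let $\Xi(\rho,s)=\rho$ if $\rho\ge s$, and $\Xi(\rho,s)=(\rho^2+s^2)/(2s)$ otherwise. Then $\Xi\ge\rho$, the function $\Xi$ is $C^1$, and its second derivatives are bounded by $1/s$. With $\alpha=\min\{1,h(u)/s\}$ and $\sigma\ge0$, it follows that
\begin{multline}\label{eq:Xi}
\Xi(h(u+Y),s+\sigma)-\Xi(h(u),s)\\
\le\alpha\ip{\nabla h(u)}Y+\tfrac12(1-\alpha^2)\sigma+O(\log n)\,(\norm Y_\infty^2+\sigma^2)/s.
\end{multline}
The first term is zero if $u=0$.

Take a simple sequence $y_t\in[0,1]^n$, and define a clock by $s_t=1+\sum_{t'\le t}h(\E_{t'-1}y_{t'})$. Divide time into blocks, ending a block as soon as the clock has advanced by at least $1$ or time $T$ is reached. Let $Y$ be the sum of the $y_t$ in a block, and let $\sigma=O(1)$ be the advance of the clock.

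Condition on the past of the block. Optional stopping gives $\E\ip{\nabla h(u)}Y\le\E\sigma$. The conditional means of each coordinate have sum $O(1)$ over the block, and $e^y\le1+2y$ on $[0,1]$. Hence $\E e^{Y_i}=O(1)$, and so $\E\norm Y_\infty^2=O(\log^2n)$. Now $\alpha+\frac12(1-\alpha^2)\le1$, and the $k$th block starts with $s\ge k$. By \eqref{eq:Xi}, the expected increase of $\Xi-s$ over this block is $O(\log^3n)/k$. Summing over $k\le T$ and using \eqref{eq:value} proves the upper bound.

\emph{The lower bound.} Let $M=\frac12I+\frac18\Diag g$, and let $S$ be the permutation matrix with $Sg=-g$. The eigenvalues of $M+\mu S$ are $\frac12+v_i$, where $v_i=\operatorname{sgn}(g_i)(g_i^2/64+\mu^2)^{1/2}$. Thus $\norm v_2^2=\frac1{64}+n\mu^2$ and $\norm{v-g/8}_2\le2^{O(n)}\mu^2$. By the claim, $\nu^2$ and $\norm\cdot_2^2$ have the same value and gradient at $g/8$. Therefore, for $|\mu|\le\frac14$,
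\begin{equation}\label{eq:curv}
\big|H(M+\mu S)-H(M)-c_0n\mu^2\big|\le2^{O(n)}\mu^4,\qquad c_0=4/\sqrt{17}.
\end{equation}

As in the lower bounds for quadratic games \cite{ABRT}, we let the adversary follow a running average. Put $t_0=T^{3/4}$, $\mu_0=0$ and
\[
x_t=M+\Big(\mu_{t-1}+\frac{\epsilon_t}8\Big)S,\qquad\mu_t=\mu_{t-1}+\frac{\epsilon_t}{8(t_0+t)}.
\]
Here the $\epsilon_t$ are independent uniform signs until $|\mu_t|$ reaches $\frac18$, and zero afterwards. By Kolmogorov's inequality, this stop has probability at most $1/t_0\le\frac12$. We have $|\mu_t|\le\frac14$, $\lambda(x_t)\in L$ and $\E\mu_t^4=O(t_0^{-2})$.

Since $t_0M+\sum_tx_t=(t_0+T)(M+\mu_TS)$, subadditivity of $H$, \eqref{eq:value} and \eqref{eq:curv} give
\[
R^{\VV}_T(L)\ge c_0n\Big((t_0+T)\E\mu_T^2-\sum_{t=1}^T\E\mu_{t-1}^2\Big)-2^{O(n)}T/t_0^2.
\]
The bracket equals $\sum_t(t_0+t)\E(\mu_t-\mu_{t-1})^2\ge\frac1{128}\sum_t(t_0+t)^{-1}$, which is of order $\log T$. The last term is at most $1$ if $T\ge A^n$ with $A$ large.
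\end{proof}

We close with smoothing. Fix a norm on $\R^n$ that is invariant under permutations and sign changes, and put $\norm x=\norm{\lambda(x)}$ on $\VV$. For a convex function $f$ on either space, let $\Lambda_f(\eta)$ be the infimum of the numbers $\Lambda$ for which some convex $\phi$ satisfies
\[
f\le\phi\le f+\eta\qquad\text{and}\qquad\phi(a+x)+\phi(a-x)-2\phi(a)\le\Lambda\norm x^2\quad\text{for all }a,x.
\]

\begin{corollary}\label{cor:smooth}
Every Lipschitz convex symmetric $f:\R^n\to\R$ satisfies
\[
\Lambda_{f\circ\lambda}(2\eta)\le4C^2\sum_{k\ge0}\Lambda_f(2^k\eta)\qquad(\eta>0).
\]
In particular, if $\Lambda_f(\eta)\le A/\eta$ for all $\eta$, then $\Lambda_{f\circ\lambda}(\eta)\le16C^2A/\eta$ for all $\eta$.
\end{corollary}

\begin{proof}
Assume that the sum is finite. Let $\eta_j=2^{\lfloor j/2\rfloor}\eta$, so that $\sum_jp_j\eta_j\le2\eta$. Choose approximations $f_j$ with accuracy $\eta_j$ and any constants $\Lambda_j>\Lambda_f(\eta_j)$. After averaging over permutations, they are symmetric. We regard them as functions independent of $s$, and then $\Phi$ is independent of $s$ too.

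Apply Theorem~\ref{th:principle} to the increment $\pm x$ with a uniform sign, where $L$ is the ball of radius $\norm x$. Since $\E y=0$, the $j$th supremum is at most $2^j\Lambda_jC^2\norm x^2$. So the second difference of $\Phi\circ\lambda$ is at most $2C^2\norm x^2\sum_j\Lambda_j+2\kappa2^{-J}$. By \eqref{eq:sandwich}, a subsequence of the functions $\Phi$ converges pointwise as $J\to\infty$. Its limit, composed with $\lambda$, is the required approximation.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:HV}]
The form $\det(\zeta e-sa-tx)$, where $e$ is the unit, has only real roots in $\zeta$ and is monic in $\zeta$. By \cite{HV,LPR}, every such ternary form of degree $n$ equals $\det(\zeta I-sA-tX)$ for some real symmetric $n\times n$ matrices $A$ and $X$. We may take $A=\Diag u$.

Suppose that the $u_i$ are distinct. The sum of the $k$ largest eigenvalues of $A+tX$ has derivative $\sum_{i\le k}X_{ii}$ at $t=0$. This sum is also at least $\ip{a+tx}{e_1+\cdots+e_k}$, with equality at $t=0$. Hence $X_{ii}=\ip x{e_i}$. In general, perturb $a$ within its frame and pass to a limit.
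\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cx}]
If $b>w$, then $|w\xi+b\epsilon|$ is uniform on $[b-w,b+w]$, so it is stochastically larger than $|w'\xi|$. Both variables are symmetric, and $(a)$ follows.

Let $b\le w$. All the variables are centered, so it suffices to compare $\E(\,\cdot-s)_+$. Adding $b\epsilon$ to $w\xi$ raises this quantity by at least $b^2/(8w)$ for $|s|\le w$, and makes it equal to $(w+b-s)_+^2/(8w)$ for $s\ge w$.

Let $|s|\le w$. In $(a)$ the quantity is $(w'-s)^2/(4w')$, whose derivative in $w'$ is at most $\frac14$. In $(b)$ it is the mean of $(w+Z-s)_+^2/(4w+2Z)$, whose second derivative in $Z$ is at most $1/w$. In both cases the increase is at most $b^2/(8w)$.

For $s\ge w$, both quantities are at most $(w+b/2-s)_+^2/(4w)\le(w+b-s)_+^2/(16w)$. For $s\le-w$, use symmetry in $(a)$ and Jensen's inequality in $(b)$.
\end{proof}

We turn to Proposition~\ref{pr:step}. In the next two lemmas $u\in\R^n$ is fixed and $X$ is positive semidefinite. Put
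\[
\alpha=1/2600,\qquad D=64/\alpha,\qquad\delta_{ik}=|u_i-u_k|,
\]
and let $N\ge8D$. A \emph{scale} is an integer power of $2$. For a scale $\tau$, let $X^\tau$ be the part of $X$ with eigenvalues in $(\tau/2,\tau]$, and put
\[
z_i=X_{ii},\qquad z_i^\tau=X^\tau_{ii},\qquad m^\tau_{ik}=(X^\tau_{ik})^2/\tau,\qquad Z_\sigma=\sum_{\tau\ge\sigma}\tr X^\tau.
\]
Then $\sum_km^\tau_{ik}\le z^\tau_i$ and $\sum_\tau X^\tau/\tau\preceq I$. If $\TT$ is a set of scales not exceeding $\rho$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big(\sum_{\tau\in\TT}|X^\tau_{ik}|\Big)^2\le2\rho\sum_{\tau\in\TT}m^\tau_{ik}.
\end{equation}
Finally, let $Y^\tau_{ik}=X^\tau_{ik}\mathbf 1_{\{\delta_{ik}\ge2N\tau\}}$ and $Y=\sum_\tau Y^\tau$.

\begin{lemma}\label{lem:hall}
There are numbers $b^\tau_{ik}=b^\tau_{ki}\ge m^\tau_{ik}$ such that
\[
\sum_{k,\tau}b^\tau_{ik}\le325\,z_i,\qquad\sum_{i,k}b^\tau_{ik}\le325\tr X^\tau,\qquad Y_{ik}^2\le\sum_{2N\tau\le\delta_{ik}}\tau\,b^\tau_{ik}.
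\]
\end{lemma}

\begin{proof}
We first show that, for every set $\TT$ of scales,
\begin{equation}\label{eq:bessel}
\Big\Vert\sum_{\tau\in\TT}Y^\tau\Big\Vert_F^2\le81\sum_{\tau\in\TT}\tau\tr X^\tau.
\end{equation}
Let $\omega(s)=1-(2-|s|)_++(1-|s|)_+$ and $\tilde Y^\tau_{ik}=\omega(\delta_{ik}/(N\tau))X^\tau_{ik}$. The two tent functions are positive definite, so this Schur multiplier has norm at most $4$ for the operator norm and for the trace norm. Hence $|\tr(\tilde Y^\tau\tilde Y^{\tau'})|\le16\tau'\tr X^\tau$. Summing over $\tau'\le\tau$ gives \eqref{eq:bessel} for $\tilde Y$, with constant $64$. The matrices $\tilde Y^\tau-Y^\tau$ are supported on the disjoint sets $\{N\tau<\delta_{ik}<2N\tau\}$ and are entrywise bounded by $|X^\tau_{ik}|$. So they satisfy \eqref{eq:bessel} with constant $1$, and the triangle inequality completes its proof.

Suppose $Y_{ik}\ne0$, and put $m_{ik}=\sum_\tau m^\tau_{ik}$. Let $\TT_{ik}$ be the set of scales with
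\[
Y_{ik}^2/(16m_{ik})<\tau\le\delta_{ik}/(2N).
\]
By \eqref{eq:CS}, the smaller scales contribute at most $|Y_{ik}|/2$ to $\sum_\tau|Y^\tau_{ik}|$. Thus $|\sum_{\tau\in\TT}Y^\tau_{ik}|\ge|Y_{ik}|/2$ whenever $\TT\supset\TT_{ik}$, and \eqref{eq:bessel} yields
\[
\sum_{(i,k):\ \TT_{ik}\subset\TT}Y_{ik}^2\le324\sum_{\tau\in\TT}\tau\tr X^\tau\qquad\text{for all }\TT.
\]
This is Hall's condition for meeting each demand $Y_{ik}^2$ from the supplies $324\,\tau\tr X^\tau$ with $\tau\in\TT_{ik}$. By the supply--demand theorem \cite{Gale}, there are $a^\tau_{ik}\ge0$, supported on $\TT_{ik}$, with $\sum_\tau\tau a^\tau_{ik}=Y_{ik}^2$ and $\sum_{i,k}a^\tau_{ik}\le324\tr X^\tau$. We may symmetrize them in $i$ and $k$. The definition of $\TT_{ik}$ gives $\sum_\tau a^\tau_{ik}\le16m_{ik}$. Take $b=a+m$.
\end{proof}

An \emph{item} $e$ of scale $\sigma$ consists of a jump vector $y^e$ and a vector $q^e$. There are two kinds.
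\begin{itemize}
\item[-] The \emph{single} on an index $i$ has $y^e_i=4N\sigma$ and $q^e=0$.
\item[-] The \emph{double} on indices $i,k$ with $\delta_{ik}\ge2N\sigma$ has $y^e_i=y^e_k=N\sigma$ and $q^e_i=-q^e_k=DN\sigma^2/(u_i-u_k)$.
\end{itemize}
All other entries are zero. Note that $|q^e_i|\le N\sigma/2$.

The next lemma refines an inequality of Nussbaum and Szko{\l}a \cite{NS} from quantum hypothesis testing, and its proof starts from their completion of squares. The refinement is that each repulsion is accompanied by equal jumps at both of its ends.

\begin{lemma}\label{lem:trace}
There are weights $\mu_e>0$ on finitely many items such that
\begin{itemize}
\item[$(a)$] $\sum_e\mu_ey^e=z$, and the items that involve a given index have total weight at most $1$;
\item[$(b)$] for every scale $\sigma$, the items of scale at least $\sigma$ satisfy $\sum\mu_e\norm{y^e}_1\le4Z_\sigma$;
\item[$(c)$] for every $c\in\R$, with $\phi_c(v)=\sum_i(v_i-c)_+$,
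\[
\phi_c\big(\lambda(\Diag u+X)\big)-\phi_c(u)\le\sum_e\mu_e\big(\phi_c(u+y^e+q^e)-\phi_c(u)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We ignore the indices with $z_i=0$, whose rows in $X$ vanish. Let $\tau_i$ be the largest scale with $\sum_{\tau\ge\tau_i}z^\tau_i\ge z_i/2$. Then $\hat z_i:=\sum_{\tau\le\tau_i}z^\tau_i\ge z_i/2$. We specify each weight through the \emph{mass} of the item, which is $\mu_e$ times the nonzero value taken by $y^e$.

\emph{The items.} For each unordered pair $\{i,k\}$ and each $\tau$, put $\sigma=\max\{\tau,\tau_i,\tau_k\}$. Take the following \emph{extra} items of scale $\sigma$, each with mass $\alpha b^\tau_{ik}$: the single on $i$, the single on $k$ and, if $\delta_{ik}\ge2N\sigma$, the double on $i,k$. The extra items involving $i$ have total mass at most $650\alpha z_i\le\hat z_i/2$.

Then add, on each $i$, a single of mass $z^\tau_i$ for every scale $\tau>\tau_i$, and a single of scale $\tau_i$ that brings the total mass on $i$ to $z_i$. The latter has mass at least $\hat z_i/2$.

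The total weight on $i$ is at most $\sum_\tau z^\tau_i/(N\tau)\le1$, which proves $(a)$. In $(b)$, the indices with $\tau_i\ge\sigma$ contribute at most $\sum_{\tau_i\ge\sigma}z_i\le2Z_\sigma$. On the other indices, the added singles contribute at most $Z_\sigma$. The extra items there have $\tau\ge\sigma$ or $\tau_k\ge\sigma$, so they contribute at most $2\alpha\cdot325\cdot3Z_\sigma\le Z_\sigma$.

\emph{The left side of $(c)$.} After a translation, $c=0$. Put $d_i=(-u_i)_+$, and let $G$ be the projection onto the positive eigenspaces of $\Diag u+X$. The left side equals $\tr(GX)-P$, where
\[
P=\sum_id_iG_{ii}+\sum_i(u_i)_+(1-G_{ii}).
\]
Let $R^\tau_i$ and $S^\tau_i$ be the $i$th rows of $(X^\tau)^{1/2}$ and of $G(X^\tau)^{1/2}$. Since $G^2=G$,
\[
\tr(GX)=\sum_{i,\tau}\big(2\ip{R^\tau_i}{S^\tau_i}-|S^\tau_i|^2\big),\qquad\sum_\tau|S^\tau_i|^2/\tau\le G_{ii}.
\]
Let $U_\tau=\{i:d_i>N\max\{\tau,\tau_i\}\}$. For $i\notin U_\tau$, we bound the term $(i,\tau)$ by
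\[
\frac{z^\tau_i}{1+d_i/(2\tau)}+\frac{d_i}{2\tau}|S^\tau_i|^2.
\]
The second summands add up to at most $P/2$.

For $i\in U_\tau$, we bound the term by $2\sum_kG_{ik}X^\tau_{ik}$. The parts with $i,k\in U_\tau$ add up to at most $2\sum_\tau\tau\sum_{i\in U_\tau}G_{ii}\le4P/N\le P/4$. What remains is $2\sum_{i\ne k}G_{ik}W_{ik}$, where
\[
W_{ik}=\sum_{\tau:\ i\in U_\tau,\ k\notin U_\tau}X^\tau_{ik}.
\]
Put $\Delta_{ik}=|u_i|+|u_k|$. Then $\sum_{i\ne k}\Delta_{ik}G_{ik}^2=2\sum_i|u_i|G_{ii}(1-G_{ii})\le2P$. So the remainder is at most $P/4+8\sum W_{ik}^2/\Delta_{ik}$, the sum being over $W_{ik}\ne0$. Altogether, the left side of $(c)$ is at most
\begin{equation}\label{eq:left}
\sum_\tau\sum_{i\notin U_\tau}\frac{z^\tau_i}{1+d_i/(2\tau)}+8\sum_{i\ne k}\frac{W_{ik}^2}{\Delta_{ik}}.
\end{equation}

\emph{The right side of $(c)$.} An item with mass $a$ and jump $\ell$ contributes $a(1-d_i/\ell)_+$ through each of its indices $i$. A double contributes a further amount through $q^e$, which is nonnegative by convexity. Observe that
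\[
\frac1{1+s/2}\le1-\frac{5s}{8N}\qquad(0\le s\le N).
\]
Hence a term of the first sum in \eqref{eq:left} with $\tau>\tau_i$ is covered by the added single of scale $\tau$. Terms with $\tau\le\tau_i$ occur only if $d_i\le N\tau_i$. They are then covered by the remaining mass $\hat z_i$ on $i$, since at least half of it has jump $4N\tau_i$ and the rest has jumps of at least $N\tau_i$.

We have not yet used the contributions of the $q^e$, nor those of the extra singles on indices with $d_i>N\tau_i$. Such a single, of scale $\sigma$, contributes at least a quarter of its mass if $d_i\le3N\sigma$. Let $E_{ik}$ be the total of these unused contributions from the extra items of $\{i,k\}$. It suffices to show that
\begin{equation}\label{eq:W}
W_{ik}^2/\Delta_{ik}\le E_{ik}/16.
\end{equation}
Let $W_{ik}\ne0$. Then $d_i>N\tau_i$, and all scales in $W_{ik}$ are below $\Delta_{ik}/N$.

If $d_k>N\tau_k$, then all these scales satisfy $d_k\le N\tau$. The singles on $k$ and \eqref{eq:CS} give $W_{ik}^2/\Delta_{ik}\le8E_{ik}/(\alpha N)$, and \eqref{eq:W} follows. If $d_i\le3N\max\{\tau_i,\tau_k\}$, the singles on $i$ give the same bound.

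In the remaining case, $d_k\le N\tau_k$ and $d_i>3N\max\{\tau_i,\tau_k\}$. Then
\[
W_{ik}=\sum_{N\tau<d_i}X^\tau_{ik},\qquad\delta_{ik}=u_k-u_i\ge\tfrac23d_i>2N\max\{\tau_i,\tau_k\}.
\]
A scale that occurs in exactly one of $W_{ik}$ and $Y_{ik}$ satisfies $d_i\le3N\tau$ and $N\tau\le\Delta_{ik}$. So the singles on $i$ give
\[
(W_{ik}-Y_{ik})^2/\Delta_{ik}\le8E_{ik}/(\alpha N).
\]
Next let $2N\tau\le\delta_{ik}$ and $\sigma=\max\{\tau,\tau_i,\tau_k\}$, so that the corresponding double is present. If $N\sigma<d_i$, then $u_i+N\sigma<0\le u_k+N\sigma$, and its vector $q^e$ contributes $\alpha b^\tau_{ik}D\sigma/\delta_{ik}$. If $N\sigma\ge d_i$, the single on $i$ contributes at least $\alpha b^\tau_{ik}/4$. Both amounts are at least $\alpha D\tau b^\tau_{ik}/\delta_{ik}$. By Lemma~\ref{lem:hall}, $Y_{ik}^2/\Delta_{ik}\le E_{ik}/(\alpha D)$. Therefore
\[
\frac{W_{ik}^2}{\Delta_{ik}}\le\Big(\frac{16}{\alpha N}+\frac2{\alpha D}\Big)E_{ik}\le\frac{E_{ik}}{16}.\qedhere
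\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:step}]
Suppose first that $X$ is positive semidefinite, and take the weights of Lemma~\ref{lem:trace}. Let $u'=\lambda(\Diag u+X)$, and let $g$ be a nonincreasing subgradient of $\phi$ at $u'$. For the inequality of the proposition, it suffices to obtain
\begin{equation}\label{eq:linear}
\ip g{u'}\le\E\,\ip g{(u+y+q)^\downarrow}.
\end{equation}

\emph{Step 1: a fractional inequality.} Let $\Gamma$ be the concave piecewise linear function on $[0,n]$ with $\Gamma(k)=g_1+\cdots+g_k$ at the integers. With $n_v(c)=\#\{i:v_i>c\}$, we have
\[
\ip g{v^\downarrow-u^\downarrow}=\int\big(\Gamma(n_v)-\Gamma(n_u)\big)\,dc.
\]
Say that an item $e$ \emph{covers} the intervals $[u_i,u_i+y^e_i+q^e_i)$, for $i$ among its indices. The two intervals of a double are disjoint. At scale $\sigma$, all lengths lie between $N\sigma/2$ and $4N\sigma$.

Let $\bar m(c)$ be the total weight of the items that cover $c$. By Lemma~\ref{lem:trace}$(a)$, the function $n_u+\bar m$ is nonincreasing with values in $[0,n]$, and $n_{u'}-n_u-\bar m$ has integral zero. By Lemma~\ref{lem:trace}$(c)$, its integral over each half-line $(c,\infty)$ is nonpositive. Hence its integral against the nondecreasing function $\Gamma'(n_u+\bar m)$ is nonpositive, where $\Gamma'$ is a bounded choice of supergradient. By concavity,
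\begin{equation}\label{eq:frac}
\ip g{u'-u^\downarrow}\le\int\big(\Gamma(n_u+\bar m)-\Gamma(n_u)\big)\,dc.
\end{equation}

\emph{Step 2: rounding.} We use a contention resolution scheme, in the sense of \cite{CVZ}. Sample each item independently with probability $\varepsilon\mu_e$, where $\varepsilon\le1/16$. An item $e$ of scale $\sigma$ is \emph{blocked} if the \emph{other} sampled items satisfy one of the following conditions.
\begin{itemize}
\item[(i)] One of them shares an index with $e$.
\item[(ii)] Those of scale at least $\sigma$ have $\sum\norm{y^{e'}}_1>Z_\sigma$.
\item[(iii)] Some point $c$ covered by $e$ is covered by more than $\bar m(c)/2$ of those of scale at least $\sigma$.
\end{itemize}
By Lemma~\ref{lem:trace} and Markov's inequality, (i) and (ii) have probability at most $2\varepsilon$ and $4\varepsilon$.

In (iii), each interval that is counted contains one of the two points of the grid $\frac{N\sigma}4\mathbb Z$ that enclose $c$. At most $40$ grid points arise in this way. Fix one of them and one side of it. As $c$ varies, the families of intervals that contain both $c$ and this point are nested, and each has weight at most $\bar m(c)$. So (iii) implies that, in one of at most $80$ chains, some family has more sampled members than a quarter of its weight.

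Within a chain, this has probability at most $\varepsilon$ for the families of weight at most $1$. For those with weight in $(2^s,2^{s+1}]$, $s\ge0$, Chebyshev's inequality applied to the largest one gives the bound $128\,\varepsilon2^{-s}$. We can therefore fix an absolute $\varepsilon$, independent of $N$, for which each item is blocked with probability at most $\frac12$. Put $C_1=2/\varepsilon$.

Whether $e$ is blocked does not depend on whether $e$ is sampled. Keep the sampled items that are not blocked, and discard some more at random so that each $e$ is kept with probability exactly $\mu_e/C_1$. The kept items have disjoint indices. Let $y^0$ and $q^0$ be the sums of their vectors, and let $m(c)$ be the number of them that cover $c$.

Looking at a kept item of smallest scale that covers $c$, we see that $m\le1+\lfloor\bar m/2\rfloor\le\max\{1,\bar m\}$. As $\Gamma$ is concave, and linear between consecutive integers,
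\[
\Gamma(n_u+m)-\Gamma(n_u)\ge\frac m{\bar m}\big(\Gamma(n_u+\bar m)-\Gamma(n_u)\big)\qquad\text{where }\bar m>0.
\]
Since $\E m=\bar m/C_1$, inequality \eqref{eq:frac} gives
\[
\ip g{u'-u^\downarrow}\le C_1\,\E\,\ip g{(u+y^0+q^0)^\downarrow-u^\downarrow}.
\]
Put $y=C_1y^0$ and $q=C_1q^0$. Then $\E y=z$, and \eqref{eq:linear} follows from the convexity of $v\mapsto\ip g{v^\downarrow}$.

\emph{Step 3: sizes.} On a kept double of scale $\sigma$,
\[
|q_i|\,\delta_{ik}=C_1DN\sigma^2\le\frac{C_1D}N\min\{\delta_{ik}^2,y_i^2\}.
\]
So $q$ is a repulsion for $(u,y)$ if we choose $N=BC_1D$.

Fix a scale $\sigma$. Among the kept items of scale at least $\sigma$, take one with the smallest scale $\sigma'$. By Lemma~\ref{lem:trace}$(b)$, $Z_{\sigma'}>0$, and so $Z_{\sigma'}>\sigma'/2$. This item is not blocked, so the jumps of all these items add up to at most $Z_{\sigma'}+4N\sigma'\le9NZ_\sigma$.

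Given $t>0$, choose $\sigma$ with $4t\le\sigma<8t$. Jumps of smaller scale are below $16Nt$, and the eigenvalues counted in $Z_\sigma$ exceed $2t$. Hence
\[
\sum_i\Big(\frac{y^0_i}{18N}-t\Big)_+\le\frac{Z_\sigma}2\le\sum_i(\lambda_i(X)-t)_+.
\]
By \eqref{eq:solid}, $y\in18NC_1L$.

\emph{Step 4: general $X$.} Write $X=X_+-X_-$. By solidity, $\lambda(X_+)\in L$ and $\lambda(X_-)\in-L$. By convexity,
\[
\phi(\lambda(\Diag u+X))\le\tfrac12\phi(\lambda(\Diag u+2X_+))+\tfrac12\phi(\lambda(\Diag u-2X_-)).
\]
Apply the semidefinite case to $(u,2X_+,\phi)$. Apply it also to $(-u,2X_-,\phi(-\,\cdot))$, and change the sign of the resulting pair. Choosing between the two pairs with equal probabilities proves the proposition with $C_0=36NC_1$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AABR} J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin, A stochastic view of optimal regret through minimax duality, COLT 2009.

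\bibitem{ABRT} J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari, Optimal strategies and minimax lower bounds for online convex games, COLT 2008.

\bibitem{ALT} J. Abernethy, C. Lee, A. Tewari, Spectral smoothing via random matrix perturbations, arXiv:1507.03032.

\bibitem{Baes} M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, Linear Algebra Appl. 422 (2007).

\bibitem{BT} A. Beck, M. Teboulle, Smoothing and first order methods: a unified framework, SIAM J. Optim. 22 (2012).

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, R. Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, SIAM J. Comput. 43 (2014).

\bibitem{FK} J. Faraut, A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{Gale} D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957).

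\bibitem{GJ} M.\,S. Gowda, J. Jeong, Commutation principles in Euclidean Jordan algebras and normal decomposition systems, SIAM J. Optim. 27 (2017).

\bibitem{GS} M.\,S. Gowda, D. Sossa, Some commutation principles for optimization problems over transformation groups and semi-FTvN systems, arXiv:2503.08654.

\bibitem{HV} J.\,W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math. 60 (2007).

\bibitem{JS} J. Jeong, D. Sossa, Commutation principles for nonsmooth variational problems on Euclidean Jordan algebras, arXiv:2403.09578.

\bibitem{KST} S. Kakade, S. Shalev-Shwartz, A. Tewari, Regularization techniques for learning with matrices, J. Mach. Learn. Res. 13 (2012).

\bibitem{KKW} W. Koolen, W. Kot{\l}owski, M. Warmuth, Learning eigenvectors for free, NIPS 2011.

\bibitem{LPR} A.\,S. Lewis, P. Parrilo, M. Ramana, The Lax conjecture is true, Proc. Amer. Math. Soc. 133 (2005).

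\bibitem{MOA} A.\,W. Marshall, I. Olkin, B. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{MRS} P. Massey, N. Rios, D. Sossa, Commutation principles for optimization problems involving strictly Schur-convex functions in Euclidean Jordan algebras, arXiv:2504.19780.

\bibitem{Nes} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005).

\bibitem{NKW} J. Nie, W. Kot{\l}owski, M. Warmuth, Online PCA with optimal regret, J. Mach. Learn. Res. 17 (2016).

\bibitem{NS} M. Nussbaum, A. Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. 37 (2009).

\bibitem{RSS} H. Ram\'irez, A. Seeger, D. Sossa, Commutation principle for variational problems on Euclidean Jordan algebras, SIAM J. Optim. 23 (2013).

\bibitem{Rock} R.\,T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

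\bibitem{W} M. Warmuth, When is there a free matrix lunch?, COLT 2007.

\bibitem{WK} M. Warmuth, D. Kuzmin, Online variance minimization, Mach. Learn. 87 (2012).

\end{thebibliography}

\end{document}
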